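# Estimating Euclidean distance to low degree: when are the logarithms necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much of the polylogarithmic overhead in Bogdanov and Taschin's estimator of the distance to linearity is forced? Their algorithm queries independent pairs of correlated points. We determine the query complexity of nonadaptive algorithms that query independent batches of at most $k$ correlated points, each point following the input distribution. For fixed $d\ge1$ and functions of bounded 4-norm on a Boolean cube of large dimension, estimating the squared distance to degree $d$ within $\epsilon$ takes

$$\Theta\Big(\Big(1+\frac{\log^{2d}(1/\epsilon)}{k}\Big)\cdot\frac1{\epsilon^2}\Big)$$

such queries. In the worst case over product distributions, the exponent $2d$ becomes $4d$. The lower bounds hold for $\pm1$-valued functions.

When batches are unrestricted, $2^{O(d)}/\epsilon^2$ queries suffice under every product distribution and the same norm bound. For $d\ge 2$ and $\epsilon\le c/\sqrt d$, some product distribution requires $\Omega(2^d/(d^2\epsilon^2))$ queries, even adaptive ones.

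The logarithms return under a weaker moment assumption. On the cube, for fixed $d$, nonadaptively estimating the level-$d$ weight takes $\Theta(1/\epsilon^2)$ queries if the $p$-norm is bounded for a fixed $p>2$. It takes $\Theta(\log^d(1/\epsilon)/\epsilon^2)$ queries if only the 2-norm is bounded.

## 1 Introduction

The loss of the best linear model can be measured without finding the model. Bogdanov and Taschin [2] showed that if $f\colon\{\pm1\}^n\to\mathbb R$ has $\|f\|_4\le1$, its squared Euclidean distance to linearity can be estimated within $\epsilon$ from $O(\log^3(1/\epsilon)/\epsilon^2)$ queries. They proved a lower bound of $\Omega(1/\epsilon^2)$ and noted that their method handles degree $d$ with $\log^{O(d)}(1/\epsilon)/\epsilon^2$ queries.

Their estimator differentiates the noise stability of $f$ numerically at zero, and the logarithms come from the size of the differentiation weights. They gave evidence that this approach must lose a factor of $\log^2(1/\epsilon)$ and asked whether the loss can be avoided. They also raised the questions of general product distributions and of $p$-norm bounds with $p<4$.

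We show that the factor is real, but that it counts *correlated pairs* of queries. A batch of $k$ correlated queries contains about $k^2$ pairs, so batching could save at most a factor of $k$. This saving is attained all the way down to $1/\epsilon^2$, for every fixed degree.

### Our results

Let $\mathbf W^d[f]$ be the squared norm of the degree-$d$ part of $f$. The squared distance to degree $d$ is

$$\mathbf W^{>d}[f]=\min_{\deg g\le d}\mathbf E[(f-g)^2]=\mathbf E[f^2]-\sum\nolimits_{j\le d}\mathbf W^j[f].\tag{1}$$

An algorithm has *width* $k$ if it draws a fixed number of mutually independent batches, each of a fixed size at most $k$, and queries all their points. Each point must be marginally distributed according to the input distribution. The dependence within a batch and the processing of the answers are arbitrary. The algorithm of [2] has width 2.

Table 1 lists our bounds. Throughout, $\ell=\log_2(1/\epsilon)$.

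| distribution | bounded norm | algorithms | queries | Theorem |
|---|---|---|---|---|
| cube | $4$ | width $k\ge2$ | $\Theta((1+\ell^{2d}/k)/\epsilon^2)$ | 4.1 |
| worst product | $4$ | width $k\ge2$ | $\Theta((1+\ell^{4d}/k)/\epsilon^2)$ | 4.1 |
| worst product | $4$ | all | $2^{\Theta(d)}/\epsilon^2$ for $\epsilon\le c/\sqrt d$ | 3.1, 3.5 |
| cube | $p>2$ | all | $\Theta(1/\epsilon^2)$ | 5.1 |
| cube | $1<p\le2$ | nonadaptive | $\Theta((\ell^{d/2}/\epsilon)^{p/(p-1)})$ | 5.1 |

Table 1: Query complexity of estimating $\mathbf W^d[f]$ within $\epsilon$, in the worst case over $n$. Outside the third row, $d$ and $p$ are fixed. The first three rows also hold for $\mathbf W^{>d}[f]$, and their lower bounds use $\pm1$-valued functions.

Our main result is Theorem 4.1. For $d=1$ on the cube, it says that the best pair-based estimator makes $\Theta(\ell^2/\epsilon^2)$ queries. Exactly one of the three logarithms in [2] can therefore be removed using pairs. Width $\Theta(\ell^2)$ is necessary and sufficient to remove the other two.

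For $2<p\le4$, the distance itself has query complexity $\Theta(\epsilon^{-p/(p-2)})$ on the cube (Corollary 5.3). The bottleneck there is the term $\mathbf E[f^2]$ in (1).

The closest earlier work is [2]. Dimension-free estimation of level-one Fourier weight from noisy queries goes back to Matulef, O'Donnell, Rubinfeld, and Servedio [6]. Kong and Valiant [5] estimate the loss of linear regression from a sublinear, but dimension-dependent, number of random examples. Under a general product distribution, $\mathbf W^d$ is the sum of the order-$d$ variance components of sensitivity analysis. Owen [9] gives unbiased estimators of $\mathbf W^1$ and $\mathbf W^2$ that use $\Theta(n)$ evaluations per sample.

### Techniques

**Estimation from batches** We write $\mathbf W^d$ as a sum over scales $s$ of high-order finite differences of the noise stability. Queries are divided among the scales as in multilevel Monte Carlo [4]. The main step is to estimate each difference with error $O(1/m)$ from $2m$ queries, for $m$ up to a large power of $1/s$.

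To do so we hash the coordinates into buckets, as in junta testing [3], and average a kernel over all pairs of samples, as in [5] and [2, Section 5]. The kernel vanishes on the low levels of the hashed domain. Its other eigenvalues have large multiplicity, so they must be small. This use of multiplicity is due to Sarnak and Xue [11].

**Lower bound for bounded width** We take the signs of two Gaussian processes whose covariances differ by a multiple of a Chebyshev polynomial. The multiple is uniformly small, so each correlated pair reveals little. Its $d$-th coefficient is much larger, so the level weights differ. Sign-rounded Gaussians appear in [2, Theorem 5.2], and polynomial duality is a standard source of lower bounds for estimation [12].

**Lower bound in the degree** One coordinate serves as an address for many independent instances. Each instance hides a bit using the even-versus-odd subsets device familiar from visual cryptography [7]. The algorithm must estimate the bias of these bits, a composition with gap majority of the kind studied in [1].

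### Extensions and future work

Theorem 3.5 uses an alphabet that grows with $1/\epsilon$. We do not know whether the coefficient of $1/\epsilon^2$ remains exponential in $d$ on the cube as $\epsilon\to0$. We also leave open whether adaptivity removes the logarithms for $p\le2$.

### Organization

Section 2 collects background. Sections 3, 4, and 5 treat unrestricted queries, batches of bounded size, and weaker moment assumptions.

## 2 Fourier analysis over product distributions

We follow [8]. Let $\mu=\mu_1\times\dots\times\mu_n$ be a product distribution from which the algorithm can sample. "The cube" means $\{\pm1\}^n$ with uniform $\mu$. A function has degree at most $j$ if it is a sum of functions of at most $j$ coordinates. This grading gives the Efron–Stein orthogonal decomposition $f=\sum_jf^{=j}$, and $\mathbf W^j[f]=\|f^{=j}\|^2$. Norms without a subscript are 2-norms.

For $\rho\in[0,1]$, a *$\rho$-noisy copy* of $x$ independently keeps each coordinate with probability $\rho$ and resamples it otherwise. On the cube we also allow $\rho\in[-1,0)$, by negating a $|\rho|$-noisy copy. Let $N_\rho f(x)$ be the mean of $f$ at such a copy. Then $N_\rho f=\sum_j\rho^jf^{=j}$, and the noise stability of $f$ is

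$$K(\rho)=\langle f,N_\rho f\rangle=\sum\nolimits_j\mathbf W^j[f]\,\rho^j.$$

**Fact 2.1** (Hypercontractivity [8, Chapter 9]). On the cube, $\|N_\rho g\|\le\|g\|_{1+\rho^2}$. For $1<r\le2$,

$$\|g^{=j}\|\le(r-1)^{-j/2}\|g\|_r\qquad\text{and}\qquad\|g^{=j}\|_4\le3^{j/2}\|g^{=j}\|.$$

**Fact 2.2** (Chebyshev polynomials [10]). If $P$ has degree at most $h$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le h^2$ on $[-1,1]$, and $|P(t)|\le|T_h(t)|$ for real $|t|\ge1$. For fixed $j$, $T_h^{(j)}(1)=\Theta(h^{2j})$. The value $|T_h^{(j)}(0)|$ is $\Theta(h^j)$ if $h\equiv j\pmod2$ and zero otherwise. For each of $T_h(t)$ and $T_h(1-2t)$, the absolute values of the coefficients sum to at most $6^h$.

We also use Sheppard's formula [8]: jointly Gaussian standard normals with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$.

An estimator must be within $\epsilon$ with probability at least $2/3$ on every admissible input. Suppose that for two random inputs the target concentrates around values more than $2\epsilon$ apart. Then the estimator's two views have statistical distance at least $1/3-o(1)$. By Pinsker's inequality their Kullback–Leibler divergence is $\Omega(1)$.

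**Fact 2.3.** On the cube, estimating $\mathbf W^d$ or $\mathbf W^{>d}$ for $\pm1$-valued functions takes $\Omega(1/\epsilon^2)$ adaptive queries when $n$ is large.

*Proof.* This is the argument of [2, Theorem 3.8]. Multiply $x_1\cdots x_d$ at each point by an independent sign of mean $\alpha$. The resulting $f$ satisfies $\mathbf E\|f^{\le d}-\alpha x_1\cdots x_d\|^2\le(n+1)^d2^{-n}$, so the targets converge to $\alpha^2$ and $1-\alpha^2$. Each query is one coin flip, and telling $\alpha=1/2$ from $\alpha=1/2+3\epsilon$ takes $\Omega(1/\epsilon^2)$ flips. □

## 3 Estimation from unrestricted queries

For use in Section 5 we allow noisy answers. A *unit oracle* for $f$ answers each call at $x$ with an independent random value of mean $f(x)$ and second moment $v(x)$, where $\|v\|\le1$. This forces $\|f\|\le1$. Exact access to a function with $\|f\|_4\le1$ is a unit oracle. Implied constants in this section are absolute.

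**Theorem 3.1.** *For every product distribution, $d\ge1$, and $0<\epsilon<1$, there is a nonadaptive algorithm that makes $2^{O(d)}/\epsilon^2$ calls to a unit oracle for $f$ and estimates $\mathbf W^d[f]$ with mean square error at most $\epsilon^2$.*

Given exact access and $\|f\|_4\le1$, both $\mathbf E[f^2]$ and $\mathbf W^0[f]=K(0)$ can be estimated by plain averaging. By (1), the same query bound then holds for $\mathbf W^{>d}[f]$.

Set $R=2d+2$. Let $\beta_0,\dots,\beta_{R-1}$ solve

$$\sum\nolimits_a\beta_a\Big(\frac a{2R}\Big)^j=\mathbb 1(j=d),\qquad0\le j<R.$$

The weight $\beta_a$ is the $d$-th coefficient of a Lagrange basis polynomial, so $|\beta_a|\le2^R(2R)^{R-1}/(a!\,(R-1-a)!)$. Hence $\|\beta\|_1=2^{O(d)}$. For $0<|s|\le1$ define

$$A(s)=s^{-d}\sum_a\beta_aK\Big(\frac{as}{2R}\Big)=\mathbf W^d[f]+\sum_{j\ge R}b_j\mathbf W^j[f]\,s^{j-d},\tag{2}$$

where $b_j=\sum_a\beta_a(a/2R)^j$ satisfies $|b_j|\le\|\beta\|_12^{-j}$. In particular,

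$$|A(s)-\mathbf W^d[f]|\le\|\beta\|_1|s|^{d+2}.\tag{3}$$

For $0<|s|\le1/2$ let

$$\Delta(s)=A(2s)-A(s)=s^{-d}\sum_{a=0}^{2R}\psi_aK\Big(\frac{as}{2R}\Big).$$

Here $\psi_a=2^{-d}\beta_{a/2}-\beta_a$, with undefined entries of $\beta$ read as zero. These weights annihilate polynomials of degree below $R$:

$$\sum\nolimits_a\psi_aa^j=(2^{j-d}-1)\sum\nolimits_a\beta_aa^j=0,\qquad0\le j<R.\tag{4}$$

Algorithm 1 estimates $s^d\Delta(s)$ from one batch. Negative $s$ is used only on the cube.

**Algorithm 1** Batch estimator at scale $s$

**Parameters:** $0<|s|\le1/2$ and an integer $1\le m\le|s|^{-R}$.

**Setup:** Let $q=\lfloor1/|s|\rfloor$, $D=2Rq$, and $\rho=sq$. Let $p_a$ be the probability that two uniform strings in $\mathbb Z_q^D$ agree in exactly $a$ positions. For strings $z,z'$ with $a$ agreements, put $M(z,z')=\psi_a/p_a$.

1. Assign each coordinate $i\in[n]$ an independent uniform bucket $\nu(i)\in[D]$.
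2. Draw independent points $u^c\sim\mu$ for $c\in\mathbb Z_q$. For $z\in\mathbb Z_q^D$, define $x(z)$ by $x(z)_i=u_i^{z_{\nu(i)}}$.
3. Draw independent uniform strings $z^1,\dots,z^m,z'^1,\dots,z'^m$.
4. Call the oracle at each $x(z^i)$ to get $Y_i$. Call it at a fresh $\rho$-noisy copy of each $x(z'^j)$ to get $Y'_j$.
5. Output $Z=m^{-2}\sum_{i,j}M(z^i,z'^j)\,Y_iY'_j$.

Every queried point has marginal distribution $\mu$. We view $M$ as the operator $Mg(z)=\mathbf E_{z'}M(z,z')g(z')$. The next three claims are proved in Section 3.1.

**Claim 3.2.** *The entries of $M$ have absolute value at most $B=2^{O(d)}$, and its operator norm is at most $\eta=B(4|s|)^R$.*

**Claim 3.3.** *$\mathbf E Z=s^d\Delta(s)$ and $\mathbf EZ^2\le2^{O(d)}/m^2$.*

**Claim 3.4.** *Suppose each of finitely many numbers $\theta_i$ has an unbiased estimator that uses one batch of $2m_i$ queries and has variance at most $V/m_i^2$. Let $S=\sum_i|c_i|/\sqrt{m_i}$. Independent repetitions of these batches give an unbiased estimator of $\sum_ic_i\theta_i$ with variance at most $\epsilon^2$, using at most $2VS^2/\epsilon^2+2\sum_im_i$ queries.*

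### 3.1 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Let $J\ge1$ be least with $\|\beta\|_12^{-J(d+2)}\le\epsilon/2$. By (3), it suffices to estimate

$$A(2^{-J})=A(1)-\sum_{i=1}^J\Delta(2^{-i})$$

without bias and with variance at most $\epsilon^2/2$. Each value $K(t)$ in $A(1)$ is estimated by multiplying the answers at a random point and a $t$-noisy copy. This product has second moment $\langle v,N_tv\rangle\le1$. For $\Delta(2^{-i})$ use Algorithm 1 with $m_i=2^{iR}$ and coefficient $2^{id}$.

Claim 3.4 applies with $V=2^{O(d)}$ and

$$S\le\|\beta\|_1+\sum_{i\ge1}2^{i(d-R/2)}=\|\beta\|_1+1.$$

Since $R\le2(d+2)$, its additive term is $O(R+2^{2J(d+2)})\le2^{O(d)}/\epsilon^2$. □

*Proof of Claim 3.2.* For $a\le2R$ we have $\binom Da\ge q^a$, so

$$p_a=\binom Daq^{-a}(1-1/q)^{D-a}\ge(1-1/q)^{2Rq}\ge16^{-R}.$$

As $\psi_a=0$ for larger $a$, this bounds the entries.

The operator $M$ is a convolution, so the characters of $\mathbb Z_q^D$ diagonalize it. Take a character $\chi$ that is nontrivial in $j$ positions, and let $z$ be uniform. Given the zero set of $z$, the mean of $\chi(z)$ is a product of $j$ factors. Each is $1$ if its position lies in the zero set and $-1/(q-1)$ otherwise. Averaging over zero sets of size $a$ gives a polynomial $P_j(a)$ of degree at most $j$. The eigenvalue of $\chi$ is $\lambda_j=\sum_a\psi_aP_j(a)$, which vanishes for $j<R$ by (4).

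The number of such characters is $\binom Dj(q-1)^j$. For $j\ge R$ this is at least $(q/2)^{2R}$. Indeed, for $j\ge2R$ the second factor suffices, and for $R\le j\le2R\le D/2$ we have $\binom Dj\ge\binom DR\ge q^R$. By Parseval's identity the squared eigenvalues sum to $\mathbf EM(z,z')^2\le B^2$. Therefore $|\lambda_j|\le B(2/q)^R\le B(4|s|)^R$. □

*Proof of Claim 3.3.* Fix strings $z,z'$ with $a$ agreements. Independently for each coordinate, $x(z)$ and $x(z')$ use the same sample with probability $a/D$ and independent samples otherwise. So the product of the two answers has mean $K(\rho a/D)=K(as/2R)$. Averaging against $M$ gives $\mathbf EZ=s^d\Delta(s)$.

For the second moment, condition on $\nu$ and $u$. Let $g,g',w,w'$ be the compositions of $f,N_\rho f,v,N_\rho v$ with the map $z\mapsto x(z)$. Then $g^2\le w$ and $g'^2\le w'$. The $2m$ pairs $(z^i,Y_i)$ and $(z'^j,Y'_j)$ are now independent. Grouping the terms of $Z^2$ by which indices coincide,

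$$\mathbf E[Z^2\mid\nu,u]\le\langle g,Mg'\rangle^2+\frac{\langle w,(Mg')^2\rangle+\langle w',(Mg)^2\rangle}m+\frac{B^2\|w\|_1\|w'\|_1}{m^2}.$$

We have $\|g\|^2\le\|w\|_1\le\|w\|$. By Claim 3.2,

$$\|(Mg)^2\|\le\|Mg\|_\infty\|Mg\|\le B\eta\|g\|^2\le B\eta\|w\|.$$

The same bounds hold for $g'$ and $w'$. By Cauchy–Schwarz,

$$\mathbf E[Z^2\mid\nu,u]\le(\eta+B/m)^2\|w\|\|w'\|.$$

Each $x(z)$ has distribution $\mu$, so $\mathbf E\|w\|^2=\|v\|^2\le1$ and $\mathbf E\|w'\|^2=\|N_\rho v\|^2\le1$. Thus $\mathbf EZ^2\le(\eta+B/m)^2$. Finally, $m\le|s|^{-R}$ gives $\eta\le4^RB/m$. □

*Proof of Claim 3.4.* Discard terms with $c_i=0$ and let $\Lambda=VS/\epsilon^2$. Average $\lceil\Lambda|c_i|m_i^{-3/2}\rceil$ copies of the $i$-th estimator. The variance of the combination is at most $VS/\Lambda$. The number of queries is at most $2\Lambda S+2\sum_im_i$. □

### 3.2 Lower bound

The two factors in Theorem 3.1 are needed simultaneously.

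**Theorem 3.5.** *There is a constant $c>0$ with the following property. For every $d\ge2$ and $\epsilon\le c/\sqrt d$, there is a product of uniform distributions on finite sets under which estimating $\mathbf W^d$, or $\mathbf W^{>d}$, within $\epsilon$ for $\pm1$-valued functions takes $\Omega(2^d/(d^2\epsilon^2))$ adaptive queries.*

Let $r=d-1$ and $N=2r$. For $b\in\{\pm1\}$, define a Gaussian process on $[N]^{2r}$ by

$$G_b(y)=2^{-r}\sum_{S\subseteq[2r]:\ (-1)^{|S|}=b}\xi_S(y_S)+\frac{\zeta(y)}{\sqrt2},$$

where all values $\xi_S(\cdot)$ and $\zeta(\cdot)$ are independent standard normals. Each $G_b(y)$ has variance one.

A nonempty set has equally many even and odd subsets. The two covariance functions therefore coincide, except at pairs $y,y'$ that differ in every coordinate. There the covariance is $4^{-r}$ for $b=1$ and zero for $b=-1$.

**Claim 3.6.** *Let $g_b=\operatorname{sign}G_b$. Changing $b$ changes both $\mathbf E\,\mathbf W^r[g_b]$ and $\sum_{j\le r}\mathbf E\,\mathbf W^j[g_b]$ by $\Omega(1/\sqrt r)$.*

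*Proof.* By Sheppard's formula, the covariance kernels of $g_1$ and $g_{-1}$ differ by $\kappa\prod_i\mathbb 1(y_i\ne y'_i)$, where $\kappa=\frac2\pi\arcsin4^{-r}$. On one coordinate, the operator with kernel $\mathbb 1(y_i\ne y'_i)$ has eigenvalue $1-1/N$ on constants and $-1/N$ on the remaining $N-1$ dimensions. The expected weight of a level is the trace of the covariance operator on that level. Hence

$$\mathbf E\,\mathbf W^j[g_1]-\mathbf E\,\mathbf W^j[g_{-1}]=\kappa(-1)^j\binom{2r}j(1-1/N)^{2r}.$$

The claim follows from $(1-1/N)^{2r}\ge1/4$, $\binom{2r}r=\Theta(4^r/\sqrt r)$, and $\sum_{j\le r}(-1)^j\binom{2r}j=\frac{(-1)^r}2\binom{2r}r$. □

**Claim 3.7.** *Let $\varphi_b$ be the joint density of $G_b$ at $t$ distinct points, and let $\tau=(\varphi_1-\varphi_{-1})/(\varphi_1+\varphi_{-1})$. Then $\tau^2\le6rt2^{-r}$ on $[-4r,4r]^t$.*

*Proof.* Both covariance matrices are at least $I/2$, and they differ by at most $t4^{-r}$ in operator norm. Their log-determinants therefore differ by at most $2t^24^{-r}$, and their inverses by at most $4t4^{-r}$ in operator norm. On the given box, $\lambda=\ln(\varphi_1/\varphi_{-1})$ satisfies $|\lambda|\le(1+32r^2)t^24^{-r}$. Now $\tau^2=\tanh^2(\lambda/2)\le\sqrt{|\lambda|}$. □

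*Proof of Theorem 3.5.* The domain is $[H]\times[N]^{2r}$ for large $H$. For each address $a\in[H]$, independently draw a sign $b_a$ of mean $\delta$ and a copy $G^a$ of $G_{b_a}$. Put $g^a=\operatorname{sign}G^a$ and $f(a,y)=g^a(y)$.

Let $\bar g$ be the average of the $g^a$. Then $\mathbf E\|\bar g\|^2=1/H$, and with $\mathbf W^{-1}=0$,

$$\mathbf W^j[f]=\frac1H\sum_a\mathbf W^{j-1}[g^a]+\mathbf W^j[\bar g]-\mathbf W^{j-1}[\bar g].$$

So every $\mathbf W^j[f]$ concentrates as $H\to\infty$. By Claim 3.6, moving the bias from $0$ to $\delta$ moves both targets by $\Omega(\delta/\sqrt r)$. Choose $\delta=\Theta(\epsilon\sqrt r)$ so that this exceeds $3\epsilon$. If $c$ is small then $\delta\le1/2$.

Fix the randomness of a $Q$-query algorithm that never repeats a query, and show it the real values $G^a(y)$. Even with adaptive queries, the density of its transcript is a product over addresses of the mixture densities at the points queried. The likelihood ratio of bias $\delta$ to bias $0$ is therefore $\prod_a(1+\delta\tau_a)$. Here $\tau_a$ is the quantity of Claim 3.7 evaluated on the $t_a$ answers at address $a$, with $\tau_a=0$ if $t_a=0$.

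Take expectations under bias $0$. Then $\tau_a$ is the posterior mean of $b_a$, so $\mathbf E\tau_a=0$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the divergence between the views is at most $\delta^2\sum_a\mathbf E\tau_a^2$.

Call $a$ bad if $\max_y|G^a(y)|>4r$. This has probability at most $2(2r)^{2r}e^{-8r^2}\le2^{-r}$. Whether $a$ is ever queried is independent of $G^a$, so the expected number of bad addresses queried is at most $Q2^{-r}$. Applying Claim 3.7 to the other addresses gives

$$\sum\nolimits_a\mathbf E\tau_a^2\le(6r+1)Q2^{-r}.$$

The divergence is thus $O(d^2\epsilon^22^{-d}Q)$, independently of $H$. It must be $\Omega(1)$. □

## 4 Estimation from bounded batches

From here on, implied constants may depend on $d$, and $\epsilon$ is small enough in terms of $d$.

**Theorem 4.1.** *Fix $d\ge1$. Let $L=\ell$ for the cube and $L=\ell^2$ for the worst case over product distributions. For every $k\ge2$, estimating $\mathbf W^d[f]$ within $\epsilon$ with width $k$, given $\|f\|_4\le1$, takes*

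$$\Theta\Big(\Big(1+\frac{L^{2d}}k\Big)\cdot\frac1{\epsilon^2}\Big)$$

*queries in the worst case over $n$. The same holds for $\mathbf W^{>d}[f]$. The lower bounds hold for $\pm1$-valued $f$.*

### 4.1 The algorithm

With bounded batches, the finest scales of Section 3 become too expensive. We stop near scale $1/L$ and recover the rest by extrapolation.

**Claim 4.2.** *Let $h\ge2$, and let $\theta_1,\theta_2,\dots\ge0$ have sum at most $1/h^2$. There are at most $h+1$ points $t_j\in[1/h^2,1]$ and weights $c_j$ with $\sum_j|c_j|\le18$ such that*

$$\sum\nolimits_iP(\theta_i)=\sum\nolimits_jc_jP(t_j)$$

*for every polynomial $P$ of degree at most $h$ with $P(0)=0$.*

*Proof.* Suppose $|P|\le1$ on $[1/h^2,1]$. By Fact 2.2, on $[0,1]$ we have

$$|P|\le T_h\Big(\frac{h^2+1}{h^2-1}\Big)\le\Big(\frac{h+1}{h-1}\Big)^h\le9,$$

and then $|P'|\le18h^2$. As $P(0)=0$, it follows that $|\sum_iP(\theta_i)|\le18$.

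So this linear functional has norm at most 18 with respect to the maximum norm on $[1/h^2,1]$. By duality it is 18 times a convex combination of signed point evaluations. The space has dimension $h$, so Carathéodory's theorem reduces the combination to $h+1$ points. □

*Proof of the upper bound in Theorem 4.1.* By (1) it suffices to treat $\mathbf W^d$. We may assume $k\le2L^{2d}$. Let $h=\lceil2\ell\rceil$. By (3),

$$\mathbf W^d[f]=A(1)-\sum_{i=1}^J\Delta(2^{-i})-\sum_{i>J}\Delta(2^{-i}).\tag{5}$$

For a general product distribution, take $J=\lceil\log_2(2h^2)\rceil$ and $P(t)=\Delta(t/2)$. The last sum in (5) is $\sum_{i>J}P(2^{1-i})$.

On the cube, (5) also holds with all arguments negated, and we average the two versions. Take $J=\lceil\log_2(2h)\rceil$ and

$$P(t)=\tfrac12\big(\Delta(\sqrt t/2)+\Delta(-\sqrt t/2)\big).$$

The last sum becomes $\sum_{i>J}P(4^{1-i})$.

In both cases the arguments of $P$ sum to at most $1/h^2$. By (2), $P$ is a polynomial with $P(0)=0$, and its terms of degree above $h$ contribute $O(2^{-h}t)$ on $[0,1]$. Apply Claim 4.2 to the remaining terms. Up to error $O(2^{-h})=O(\epsilon^2)$, the last sum is a combination of $O(h)$ values $\Delta(s)$ with $\Omega(1/L)\le|s|\le1/2$ and total absolute weight $O(1)$.

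Estimate each value $\Delta(s)$ now in (5) by Algorithm 1 with $m=\lfloor\min(|s|^{-R},k/2)\rfloor$. Per unit of weight, it contributes

$$|s|^{-d}/\sqrt m=O\big(|s|+|s|^{-d}/\sqrt k\big)$$

to the quantity $S$ of Claim 3.4. The scales $2^{-1},\dots,2^{-J}$ give two geometric series with total $O(1+L^d/\sqrt k)$. The extrapolation nodes obey the same bound, and $A(\pm1)$ contributes $O(1)$. Claim 3.4 gives width $k$ and $O((1+L^{2d}/k)/\epsilon^2+hk)$ queries. The term $hk$ is polylogarithmic in $1/\epsilon$. □

### 4.2 Lower bound

We handle two domains together, each with the uniform distribution:

- On the cube, let $c(x,y)=\frac1n\sum_ix_iy_i$, $\mathcal I=[-1,1]$, and $T(t)=T_h(t)$.
- On $[n]^n$, let $c(x,y)=\frac1n\sum_i\mathbb 1(x_i=y_i)$, $\mathcal I=[0,1]$, and $T(t)=T_h(1-2t)$.

In both cases $c$ is a positive semidefinite kernel with unit diagonal and values in $\mathcal I$. If $y$ is a $t$-noisy copy of a random $x$, then $c(x,y)\to t$ in probability as $n\to\infty$.

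In this subsection $h$ is the largest integer with $h\equiv d\pmod2$ and $6^h\le\epsilon^{-1/2}$. Let $P$ be the multiple of $T(t)-T(0)$ whose $d$-th coefficient is $8\epsilon$. By Fact 2.2:

1. $|P|=O(\epsilon/L^d)$ on $\mathcal I$.
2. The coefficients of $P$ below degree $d$ are $O(\epsilon/L)$.
3. The absolute values of all its coefficients sum to $O(\sqrt\epsilon)$.

Separate the coefficients by sign to write $P=P_+-P_-$. Both parts have nonnegative coefficients, $P_\pm(0)=0$, and $P_\pm(1)=O(\sqrt\epsilon)\le1/2$. Let $G_\pm$ be the centered Gaussian process with covariance

$$P_\pm(c(x,y))+(1-P_\pm(1))\cdot\mathbb 1(x=y).$$

By the Schur product theorem, this matrix is at least $I/2$. Its diagonal entries equal one. The hard functions are $f_\pm=\operatorname{sign}G_\pm$.

**Claim 4.3.** *For fixed $j$, as $n\to\infty$, $\mathbf W^j[f_\pm]$ converges in probability to the $j$-th Taylor coefficient of $\kappa_\pm(t)=\frac2\pi\arcsin P_\pm(t)$.*

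*Proof.* We drop the subscript. Fix $t\in[0,1)$ and take two independent pairs, each consisting of a random point and a $t$-noisy copy. The four points are distinct with probability $1-o(1)$. The covariance matrix of $G$ at these points converges in probability to a positive definite block diagonal matrix. Each of its two blocks has off-diagonal entry $P_\pm(t)$.

Orthant probabilities are continuous at such a matrix. By Sheppard's formula, the noise stability of $f$ satisfies $\mathbf EK(t)\to\kappa(t)$ and $\mathbf EK(t)^2\to\kappa(t)^2$. So $K(t)\to\kappa(t)$ in probability. Taking $t=0$ settles $j=0$.

For $j\ge1$, form the finite difference (2) with $j$ in place of $d$. For fixed $s>0$, its value for $K$ converges in probability to its value for $\kappa$. Both series have nonnegative coefficients summing to at most one. So (3) applies to both, and each value is within $O(s)$ of the respective $j$-th coefficient. Let $s\to0$. □

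**Claim 4.4.** *For a width-$k$ algorithm making at most $Q$ queries, the divergence between its views of $f_+$ and $f_-$ is at most $O(Qk\epsilon^2/L^{2d})+o(1)$ as $n\to\infty$ with $Q$ fixed.*

*Proof.* Condition on the algorithm's randomness and show it the values of $G_\pm$ at the distinct query points. Let $\Sigma_\pm$ be their covariance matrices and let $E=\Sigma_+-\Sigma_-$. The divergences in the two directions sum to

$$\tfrac12\operatorname{tr}\big(\Sigma_+^{-1}E\,\Sigma_-^{-1}E\big)\le2\|E\|_F^2\le2\sum_{i\ne j}P(c(x^i,x^j))^2,$$

where $x^1,x^2,\dots$ are the queries. Now average over the randomness. At most $Qk$ ordered pairs lie in a common batch, and each contributes $O(\epsilon^2/L^{2d})$ by property 1. Every other pair consists of independent uniform points. Since $P(0)=0$, it contributes $o(1)$. □

*Proof of the lower bound in Theorem 4.1.* The series $\arcsin x-x$ has nonnegative coefficients and is $O(x^3)$. By property 3, replacing $\arcsin P_\pm$ with $P_\pm$ changes the coefficients by $O(\epsilon^{3/2})$ in total. The $d$-th coefficients of $\kappa_+$ and $\kappa_-$ therefore differ by $(16/\pi)\epsilon+o(\epsilon)>4\epsilon$. By property 2, so do the sums of their coefficients up to degree $d$.

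By Claim 4.3, both $\mathbf W^d$ and $\mathbf W^{>d}$ separate $f_+$ from $f_-$. If $Q$ queries suffice for every $n$, Claim 4.4 forces $Q=\Omega(L^{2d}/(k\epsilon^2))$. Fact 2.3 supplies the remaining term. □

## 5 Estimation under weaker moment bounds

In this section the domain is the cube. Constants, and the smallness of $\epsilon$, may also depend on $p$.

**Theorem 5.1.** *Fix $d\ge1$ and $p>1$. In the worst case over $n$, the nonadaptive query complexity of estimating $\mathbf W^d[f]$ within $\epsilon$, given $\|f\|_p\le1$, is*

$$\Theta(1/\epsilon^2)\quad\text{if }p>2,\qquad\qquad\Theta\big((\ell^{d/2}/\epsilon)^{p/(p-1)}\big)\quad\text{if }1<p\le2.$$

*For $p>2$ the lower bound also holds for adaptive algorithms.*

### 5.1 The algorithm

We simulate a unit oracle for a smoothed function with the same level-$d$ part.

**Claim 5.2.** *Fix $1<r\le2$. Let $0<\theta\le(r-1)/12$ and $U\ge1$. If $\|g\|_r\le1$ and $\|g^2\|_{1+\theta}\le U$, then $\mathbf W^d[g]$ can be estimated within $\epsilon$ from $O(\theta^{-d}U/\epsilon^2)$ nonadaptive queries. The constant depends only on $d$ and $r$.*

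*Proof.* Let $\rho=\sqrt\theta/d$ and

$$F=\frac1{d!\,\rho^d}\sum_{a=0}^d(-1)^{d-a}\binom daN_{a\rho}g.$$

This finite difference removes the levels below $d$ and preserves level $d$. It multiplies each level $j>d$ by a number of absolute value at most $(2d)^d\theta^{(j-d)/2}$. By Fact 2.1, $\|g^{=j}\|_4\le(3/(r-1))^{j/2}$. Summing a geometric series of ratio at most $1/2$ gives $\|F\|_4=O(1)$.

One query gives an unbiased estimate of $F(x)$. Pick $a$ with probability $\binom da2^{-d}$, query $g$ at an $a\rho$-noisy copy of $x$, and multiply by $(-1)^{d-a}2^d/(d!\,\rho^d)$. The second moment is $O(\theta^{-d})\,\mathbf E_aN_{a\rho}(g^2)(x)$. Since $(a\rho)^2\le\theta$, Fact 2.1 bounds the 2-norm of this function by $O(\theta^{-d}U)$.

The average of $\lceil\theta^{-d}U\rceil$ such estimates has a second moment $v(x)$ with $\|v\|\le\|F\|_4^2+O(1)=O(1)$. After division by a constant it is a unit oracle. Apply Theorem 3.1. □

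*Proof of the upper bounds in Theorem 5.1.* For $p>2$, apply Claim 5.2 with $g=f$, $r=2$, $\theta=\min(1/12,\,p/2-1)$, and $U=1$.

For $p\le2$, let $\theta=1/\ell$, $H=(\ell^{d/2}/\epsilon)^{1/(p-1)}$, and $g=f\cdot\mathbb 1(|f|\le H)$. Since $H^\theta=O(1)$,

$$\|f-g\|_{1+\theta}\le H^{1-p/(1+\theta)}=O(H^{1-p}),\qquad\|g^2\|_{1+\theta}\le H^{2-p/(1+\theta)}=O(H^{2-p}).$$

By Fact 2.1, $\|f^{=d}-g^{=d}\|=O(\ell^{d/2}H^{1-p})=O(\epsilon)$, while $\|f^{=d}\|$ and $\|g^{=d}\|$ are $O(1)$. Hence $|\mathbf W^d[f]-\mathbf W^d[g]|=O(\epsilon)$. Claim 5.2 with $r=p$ estimates $\mathbf W^d[g]$ from $O(\ell^dH^{2-p}/\epsilon^2)=O(H^p)$ queries. Rescaling $\epsilon$ by a constant completes the proof. □

### 5.2 Lower bound

The hard example puts a spike at the point where a degree-$d$ polynomial is largest.

*Proof of the lower bounds in Theorem 5.1.* For $p>2$ use Fact 2.3. For $p\le2$, let $n$ be the largest integer with

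$$2^{-n(p-1)/p}\binom nd^{1/2}>4\epsilon.$$

Then $n=\Theta(\ell)$ and $2^n=\Theta((\ell^{d/2}/\epsilon)^{p/(p-1)})$. For uniform $\sigma\in\{\pm1\}^n$, put

$$f_0(x)=\frac12\binom nd^{-1/2}\sum_{|S|=d}\prod_{i\in S}\sigma_ix_i,\qquad f_1(x)=f_0(x)+\frac{2^{n/p}}2\cdot\mathbb 1(x=\sigma).$$

Both have $p$-norm at most one, and their level weights do not depend on $\sigma$. Moreover,

$$\mathbf W^d[f_1]-\mathbf W^d[f_0]\ge2\langle f_0,f_1-f_0\rangle=\frac12\cdot2^{-n(p-1)/p}\binom nd^{1/2}>2\epsilon.$$

The two views coincide unless $\sigma$ is queried. For $Q$ nonadaptive queries this has probability at most $Q/2^n$. Therefore $Q\ge2^n/3$. □

The argument needs nonadaptivity because $f_0$ reveals $\sigma$ up to sign. For the distance, a spike alone suffices, as in the 2-norm example of [2].

**Corollary 5.3.** *Fix $d\ge1$ and $2<p\le4$. On the cube, estimating $\mathbf W^{>d}[f]$ within $\epsilon$, given $\|f\|_p\le1$, takes $\Theta(\epsilon^{-p/(p-2)})$ queries in the worst case over $n$, with or without adaptivity.*

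*Proof.* By (1) and Theorem 5.1, it remains to estimate $\mathbf E[f^2]$. Discarding values with $|f|>H=\epsilon^{-1/(p-2)}$ changes it by at most $H^{2-p}=\epsilon$. The truncated square has variance at most $H^{4-p}$. So $O(H^{4-p}/\epsilon^2)=O(\epsilon^{-p/(p-2)})$ samples give error $O(\epsilon)$.

For the lower bound, compare the zero function with $2^{n/p}\mathbb 1(x=\sigma)$ for random $\sigma$. All Fourier coefficients of the latter have equal magnitude, so its squared distance to degree $d$ is $(1-o(1))2^{-n(p-2)/p}$. This exceeds $2\epsilon$ for some $n$ with $2^n=\Omega(\epsilon^{-p/(p-2)})$. Finding $\sigma$ takes $\Omega(2^n)$ queries even adaptively. □

## References

[1] Shalev Ben-David and Eric Blais. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

[2] Andrej Bogdanov and Lorenzo Taschin. Estimating Euclidean distance to linearity. In *ITCS*, 2025.

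[3] Eldar Fischer, Guy Kindler, Dana Ron, Shmuel Safra, and Alex Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 68(4), 2004.

[4] Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[5] Weihao Kong and Gregory Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[6] Kevin Matulef, Ryan O'Donnell, Ronitt Rubinfeld, and Rocco A. Servedio. Testing halfspaces. *SIAM J. Comput.*, 39(5), 2010.

[7] Moni Naor and Adi Shamir. Visual cryptography. In *EUROCRYPT*, 1994.

[8] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[9] Art B. Owen. Variance components and generalized Sobol' indices. arXiv:1205.1774, 2012.

[10] Theodore J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

[11] Peter Sarnak and Xiaoxi Xue. Bounds for multiplicities of automorphic representations. *Duke Math. J.*, 64(1), 1991.

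[12] Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47(2), 2019.
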